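\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\st}{\ \text{ s.t. }\ }
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}

\title{A short proof of Ciak's theorem on\\ homogeneous penalizers and constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary}

A data term $\Phi$ on $\R^n$ can be regularized with a seminorm $\|L\cdot\|$
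by means of a constraint or by means of a penalizer:
\begin{align*}
  &(P_{1,\tau}) && \argmin_{x\in\R^n}\{\Phi(x)\st\|Lx\|\le\tau\},\\
  &(P_{2,\lambda}) && \argmin_{x\in\R^n}\{\Phi(x)+\lambda\|Lx\|\}.
\end{align*}
Let $\Phi$ be $+\infty$ outside a subspace, and let it be given on that subspace
by a function $\phi$ of one orthogonal component. Assume that $\phi$ is lower
semicontinuous, strictly convex, and differentiable on an open domain whose closure
contains the origin. Assume also that $\Phi$ has minimizers, none of them in the
nullspace of $L$. The main theorem of R.~Ciak's thesis says, under two further
conditions on $L$, that there is a bijection $g:(0,c)\to(0,d)$ between explicit
parameter intervals such that the two problems have the same solver set for
$\lambda=g(\tau)$ and disjoint solver sets otherwise. It says the same of the two
dual problems.

We give a short and self-contained proof, which does not need the two further
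conditions. The key point is that the \emph{product} $\tau\lambda$ is determined by
a primal solution alone, and also by a dual solution alone.

\section{Introduction and overview}

\subsection{Notations and conventions}\label{sec:notation}

We keep the notation of \cite{Ciak}. The nullspace, range and transpose of a matrix
$L\in\R^{m,n}$ are $\mathcal N(L)$, $\mathcal R(L)$ and $L^*$. By $\|\cdot\|$ we
mean an arbitrary norm on $\R^m$, with {\bf dual norm}
$\|p\|_*:=\max_{\|y\|\le1}\ip yp$. The proper, convex and lower semicontinuous
functions on a subspace $X$ form the set $\Gamma_0(X)$. The {\bf conjugate} of
$\Phi$ is $\Phi^*(u):=\sup_x\{\ip ux-\Phi(x)\}$, and $\gr g$ is the graph of $g$.

A {\bf solution} of a problem $(P)$ is a feasible point at which the objective is
not larger than at any other feasible point. The solutions form the
{\bf solver set} $\SOL(P)$.

Apart from first order optimality conditions for differentiable convex functions,
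we use two textbook facts about finite-dimensional spaces.
\begin{enumerate}
  \item {\bf Weierstrass' theorem.} A proper, lower semicontinuous function with
    bounded lower level sets attains a finite minimum.
  \item {\bf The Hahn--Banach theorem.} Let $\lambda\ge0$ and let $\ell$ be a linear
    functional on a subspace $Y\subseteq\R^m$ with $\ell\le\lambda\|\cdot\|$ on $Y$.
    Then $\ell=\ip{\cdot}{p}$ on $Y$ for some $p\in\R^m$ with $\|p\|_*\le\lambda$.
\end{enumerate}

\subsection{Motivation and earlier work}

In image restoration a bound $\tau$ for $\|Lx\|$ may be known from the application,
while the algorithm at hand solves the penalized problem. One then wants to know
whether exactly one $\lambda$ gives the same solutions, and how to find it.

For least squares with an $\ell_1$ constraint, Osborne, Presnell and Turlach
\cite{OPT} computed the multiplier by duality, and van den Berg and Friedlander
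\cite{BF} related it to the slope of the Pareto curve. Aravkin, Burke and
Friedlander \cite{ABF} described the subdifferential of the value function for
general convex problems. For the LASSO with additional linear constraints, the map
between the parameters is studied by Schmelzer and Hastie \cite{SH}.

The bijection for seminorms and for essentially smooth data terms which are strictly
convex on a subspace is due to Ciak, Shafei and Steidl \cite{CSS}. Ciak
\cite[Theorem~4.4.6]{Ciak} extended it to data terms whose domain need not have
full dimension. This is the result that \cite{Ciak} calls its main theorem, and we
know of no other proof of the full statement. The chapters of \cite{Ciak} on
coercivity are not our subject.

Much of the work in \cite{Ciak} goes into showing that $\|\hat p\|_*$ is the same
for all solutions $\hat p$ of the dual of $(P_{1,\tau})$. For this, smoothness and
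strict convexity are carried over from $\Phi$ to $\Phi^*$ and then through the
mapping $-L^*$, which need not be invertible. The tools are developed in
\cite[Section~4.3]{Ciak}, on about twenty pages. The proof also uses Fenchel duality
under four qualification conditions, and a theorem that locates the solver sets by
sixteen relations \cite[Theorem~4.4.4]{Ciak}.

\subsection{Contributions}

Theorem~\ref{thm:main} below contains every assertion of
\cite[Theorem~4.4.6]{Ciak} and omits two of its hypotheses. In the proof we describe
all four solver sets by the single equation
\[
  \Phi(x)+\Phi^*(-L^*p)+\tau\lambda=0
\]
and observe that each of $x$ and $p$ determines $\tau\lambda$. Equality and
disjointness of the solver sets then follow by cancelling a factor in this product.
About $\Phi^*$ we use only its definition. No relative interiors, no subdifferential
calculus, no duality theorem and no result of \cite{Ciak,CSS} are used.

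The single ingredients are known. The equation is a scalar form of the usual
primal-dual optimality conditions, and the first step of Ciak's proof already notes
that these are the same for the constrained and the penalized problem.
Lemma~\ref{lem:exist} is an instance of Fenchel duality
\cite[Section~31]{Rockafellar}, which we prove directly. For the LASSO, formula
\eqref{eq:product} goes back to \cite{OPT}. The midpoint argument that follows it
is standard, cf.\ \cite[Section~4.2]{AT} and \cite[Theorem~2.5]{BB}. Our
contribution is the observation that the resulting Lemma~\ref{lem:product} is
symmetric in $x$ and $p$, and that it replaces the regularity theory for the dual
problems as well as the localization theorem.

\subsection{Overview}

Section~\ref{sec:setting} fixes the setting and introduces the equation above.
Section~\ref{sec:assist} provides three lemmata about it. In Section~\ref{sec:main}
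we state the theorem and deduce it from them.

\section{Homogeneous penalizers and constraints}\label{sec:setting}

The first subsection recalls the assumptions of \cite[Subsection~4.4.1]{Ciak}, which
are in force from now on. The second one contains the inequality that we use
throughout.

\subsection{Setting}\label{sec:assumptions}

Let $\R^n=X_1\oplus X_2\oplus X_3$ with pairwise orthogonal subspaces. We write
$x_1$ for the component of $x$ in $X_1$ and put $V:=X_1\oplus X_2$. The data term is
\[
  \Phi(x)=\begin{cases}\phi(x_1)&\text{if }x\in V,\\ +\infty&\text{otherwise,}\end{cases}
\]
where $\phi:X_1\to\R\cup\{+\infty\}$ has the following properties:
\begin{enumerate}
  \item $\dom\phi$ is open in $X_1$ and its closure contains $\zero$;
  \item $\phi\in\Gamma_0(X_1)$, and on $\dom\phi$ it is strictly convex and
    differentiable;
  \item $\phi$ attains its minimum.
\end{enumerate}
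In \cite{Ciak} the function $\phi$ is required to be essentially smooth. As
$\dom\phi$ is open, this includes the differentiability in ii).

Let $L\in\R^{m,n}$ and abbreviate
\[
  F(p):=\Phi^*(-L^*p)=-\inf_{z\in\R^n}\{\Phi(z)+\ip{Lz}{p}\}\ \in\R\cup\{+\infty\}.
\]
For $\tau,\lambda\ge0$ we consider $(P_{1,\tau})$ and $(P_{2,\lambda})$ together with
their dual problems
\begin{align*}
  &(D_{1,\tau}) && \argmin_{p\in\R^m}\{F(p)+\tau\|p\|_*\},\\
  &(D_{2,\lambda}) && \argmin_{p\in\R^m}\{F(p)\st\|p\|_*\le\lambda\}.
\end{align*}
The parameter intervals end at
\begin{equation}\label{eq:cd}
  c:=\inf_{x\in\argmin\Phi}\|Lx\|,\qquad d:=\inf_{p\in\argmin F}\|p\|_*,
\end{equation}
where $d=+\infty$ if $F$ has no minimizer. The first infimum is attained:
$\argmin\Phi$ is a translate of $X_2$, so its image under $L$ is closed. The second
is attained if it is finite: $F$ is a supremum of affine functions, so $\argmin F$ is
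closed.

\subsection{A useful inequality}

Whenever $\|Lx\|\le\tau$ and $\|p\|_*\le\lambda$, we have
\begin{equation}\label{eq:ineq}
  \Phi(x)+F(p)+\tau\lambda
  =\big[\Phi(x)+\ip{Lx}{p}+F(p)\big]+\big[\tau\lambda-\ip{Lx}{p}\big]\ \ge\ 0,
\end{equation}
since both brackets are nonnegative, by the definitions of $F$ and $\|\cdot\|_*$.

\begin{definition}
For $\tau,\lambda\ge0$ let
\[
  M(\tau,\lambda):=\{(x,p):\ \|Lx\|\le\tau,\ \|p\|_*\le\lambda,\
  \Phi(x)+F(p)+\tau\lambda=0\}.
\]
We call $\tau$ and $\lambda$ {\bf matched} iff $M(\tau,\lambda)\ne\emptyset$.
\end{definition}

A pair with $\|Lx\|\le\tau$ and $\|p\|_*\le\lambda$ thus belongs to
$M(\tau,\lambda)$ iff both brackets vanish, i.e.\ iff
\begin{equation}\label{eq:equality}
  x\text{ minimizes }\Phi+\ip{L\,\cdot}{p}
  \qquad\text{and}\qquad \ip{Lx}{p}=\tau\lambda .
\end{equation}

\section{Assisting theory}\label{sec:assist}

This section has one lemma in each of its three subsections. The first is the key
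observation, the second expresses the solver sets through the sets
$M(\tau,\lambda)$, and the third supplies matched parameters.

\subsection{The product of the parameters}

\begin{lemma}\label{lem:product}
Let $(x,p)\in M(\tau,\lambda)$ and $(x',p')\in M(\tau',\lambda')$. If $x=x'$ or
$p=p'$, then $\tau\lambda=\tau'\lambda'$.
\end{lemma}

\begin{proof}
By \eqref{eq:equality} the function
$t\mapsto\Phi(tx)+\ip{L(tx)}{p}=\phi(tx_1)+t\tau\lambda$ is minimal at $t=1$.
Differentiating there gives
\begin{equation}\label{eq:product}
  \tau\lambda=-\ip{\nabla\phi(x_1)}{x_1}.
\end{equation}
The same holds for the second pair, so it suffices to show $x_1=x_1'$. This is clear
if $x=x'$. If $p=p'$, then $x$ and $x'$ both minimize $\Phi+\ip{L\,\cdot}{p}$. For
$x_1\ne x_1'$ their midpoint would give a smaller value, because $\phi$ is strictly
convex.
\end{proof}

\subsection{Solver sets for matched parameters}

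\begin{lemma}\label{lem:sol}
Let $\tau,\lambda\ge0$ and $(x,p)\in M(\tau,\lambda)$. Then all four problems have
finite minima,
\[
  x\in\SOL(P_{1,\tau})\subseteq\SOL(P_{2,\lambda}),\qquad
  p\in\SOL(D_{2,\lambda})\subseteq\SOL(D_{1,\tau}),
\]
and for all $x'\in\R^n$ and $p'\in\R^m$ we have
\begin{align*}
  x'\in\SOL(P_{1,\tau})&\iff(x',p)\in M(\tau,\lambda),\\
  x'\in\SOL(P_{2,\lambda})&\iff(x',p)\in M(\|Lx'\|,\lambda),\\
  p'\in\SOL(D_{2,\lambda})&\iff(x,p')\in M(\tau,\lambda),\\
  p'\in\SOL(D_{1,\tau})&\iff(x,p')\in M(\tau,\|p'\|_*).
\end{align*}
\end{lemma}

\begin{proof}
In the chain
\[
  \Phi(x')+\tau\lambda\ \ge\ \Phi(x')+\lambda\|Lx'\|\ \ge\ -F(p)
\]
the first inequality holds if $\|Lx'\|\le\tau$, and the second holds for all $x'$ by
\eqref{eq:ineq}. For $x'=x$ both are equalities. Hence $(P_{1,\tau})$ has the minimum
$-F(p)-\tau\lambda$ and $(P_{2,\lambda})$ has the minimum $-F(p)$. This gives the
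first two equivalences, and the chain gives the first inclusion. The dual assertions
follow in the same way from $F(p')+\tau\lambda\ge F(p')+\tau\|p'\|_*\ge-\Phi(x)$.
\end{proof}

\subsection{Existence of matched parameters}

\begin{lemma}\label{lem:exist}
Every $\tau>0$ is matched with some $\lambda\ge0$, and every $\lambda>0$ is matched
with some $\tau\ge0$.
\end{lemma}

\begin{proof}
1. \emph{The primal problem for the given parameter has a solution $x\in\dom\Phi$.}
Let $z_0$ be the unique minimizer of $\phi$. By lower semicontinuity there is an
$\varepsilon>0$ with $\phi\ge\phi(z_0)+\varepsilon$ on the Euclidean unit sphere
around $z_0$. By convexity $\phi(z)\ge\phi(z_0)+\varepsilon\|z-z_0\|_2$ outside this
sphere, so $\phi$ has bounded level sets. Now both primal problems involve $x\in V$
only through the pair $(x_1,Lx)$, which ranges over a linear subspace of
$X_1\times\R^m$. Regard the objective as a function of this pair, with value
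$+\infty$ where the constraint fails. It is lower semicontinuous and has bounded
level sets. It is proper, since $\dom\phi$ has points arbitrarily close to $\zero$.
So Weierstrass' theorem applies.

2. \emph{Choice of the other parameter.}
Put $u:=-\nabla\phi(x_1)$. The derivative of $\Phi$ at $x$ in a direction $h\in V$
is $-\ip uh$. We choose the other parameter such that
\begin{equation}\label{eq:u}
  \|Lx\|\le\tau,\qquad \ip ux=\tau\lambda,\qquad
  \ip uh\le\lambda\|Lh\|\quad\text{for all }h\in V.
\end{equation}

If $\tau>0$ is given, put $\lambda:=\ip ux/\tau$. For $h\in V$ with $\|Lh\|\le\tau$
the segment from $x$ to $h$ is feasible, so $\ip{u}{h-x}\le0$, i.e.\
$\ip uh\le\tau\lambda$. Taking $h=\zero$ shows $\lambda\ge0$. For arbitrary $h\in V$
apply this bound to $\tau h/s$ with $s>\|Lh\|$, and let $s\downarrow\|Lh\|$.

If $\lambda>0$ is given, put $\tau:=\|Lx\|$. The function
$t\mapsto\Phi(tx)+t\tau\lambda$, $t>0$, is minimal at $t=1$, whence
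$\ip ux=\tau\lambda$. For $h\in V$ and $t>0$, optimality of $x$ and the triangle
inequality give $\Phi(x+th)-\Phi(x)\ge-t\lambda\|Lh\|$. Divide by $t$ and let
$t\downarrow0$.

3. \emph{The dual vector.}
By \eqref{eq:u}, applied to $\pm h$, we have $\ip uh=0$ for
$h\in V\cap\mathcal N(L)$. So $Lh\mapsto\ip uh$ is a well defined linear functional
on $L[V]$, and it is dominated by $\lambda\|\cdot\|$. The Hahn--Banach theorem yields
a $p$ with $\|p\|_*\le\lambda$ and $\ip{Lh}{p}=\ip uh$ for all $h\in V$. In
particular $\ip{Lx}{p}=\tau\lambda$. The convex function $\Phi+\ip{L\,\cdot}{p}$ is
$+\infty$ outside $V$, and its derivative at $x$ along $V$ vanishes, so $x$ minimizes
it. By \eqref{eq:equality} we have $(x,p)\in M(\tau,\lambda)$.
\end{proof}

\section{The solver sets and the relation between their parameters}\label{sec:main}

We now state and prove the theorem. Further properties of $g$ are collected in a
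corollary.

\begin{theorem}\label{thm:main}
Let $\Phi$ be as in Subsection~\ref{sec:assumptions} and let $L\in\R^{m,n}$ satisfy
$\argmin\Phi\cap\mathcal N(L)=\emptyset$. Then the values $c$ and $d$ from
\eqref{eq:cd} are positive, and for $\tau\in(0,c)$ and $\lambda\in(0,d)$ each of
$(P_{1,\tau})$, $(P_{2,\lambda})$, $(D_{1,\tau})$, $(D_{2,\lambda})$ attains a finite
minimum. Moreover there is a bijection $g:(0,c)\to(0,d)$ with the following
properties.
\begin{enumerate}
  \item If $(\tau,\lambda)\in\gr g$, then
    \[
      \SOL(P_{1,\tau})=\SOL(P_{2,\lambda}),\qquad
      \SOL(D_{1,\tau})=\SOL(D_{2,\lambda}),
    \]
    and $\tau=\|L\hat x\|$, $\lambda=\|\hat p\|_*$ for every primal solution
    $\hat x$ and every dual solution $\hat p$.
  \item Let $\tau,\lambda\in[0,+\infty)$ with $\tau\in(0,c)$ or $\lambda\in(0,d)$.
    If $(\tau,\lambda)\notin\gr g$, then
    \[
      \SOL(P_{1,\tau})\cap\SOL(P_{2,\lambda})=\emptyset,\qquad
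      \SOL(D_{1,\tau})\cap\SOL(D_{2,\lambda})=\emptyset.
    \]
\end{enumerate}
\end{theorem}

Ahead of the proof we compare the hypotheses with the original ones.

\begin{remark}
In \cite[Theorem~4.4.6]{Ciak} it is also assumed that
$X_2\cap\mathcal N(L)=\{\zero\}$ and $X_3\cap\mathcal R(L^*)=\{\zero\}$. For
injective $L$ the second condition forces $X_3=\{\zero\}$. It thus excludes, for
instance, the penalizer $\lambda\|x\|_{\ell_1}$, with $L$ the identity, when $\Phi$
confines $x$ to a proper subspace. Theorem~\ref{thm:main} covers this case.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be the set of matched pairs $(\tau,\lambda)$ with $\tau>0$ and $\lambda>0$.
The first two steps treat the solver sets for a fixed $(\tau,\lambda)\in G$. The
third shows that $G$ is the graph of $g$. The statements of the three lemmata are
unchanged by the exchange
\[
  \big(x,\ \Phi,\ \|L\cdot\|,\ \tau,\ (P_{1,\tau}),\ (P_{2,\lambda})\big)
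  \ \longleftrightarrow\
  \big(p,\ F,\ \|\cdot\|_*,\ \lambda,\ (D_{2,\lambda}),\ (D_{1,\tau})\big).
\]
Steps 1 and 2 use only these statements, so we write them out for the primal problems.

\medskip\noindent
1. \emph{We have $\SOL(P_{1,\tau})=\SOL(P_{2,\lambda})=:S$, and $\|L\cdot\|=\tau$ on
$S$. Likewise $\SOL(D_{2,\lambda})=\SOL(D_{1,\tau})=:T$, and $\|\cdot\|_*=\lambda$
on $T$.}

Choose $(x,p)\in M(\tau,\lambda)$ and let $\hat x$ solve $(P_{2,\lambda})$.
Lemma~\ref{lem:sol} gives $(\hat x,p)\in M(\|L\hat x\|,\lambda)$, so
$\|L\hat x\|\lambda=\tau\lambda$ by Lemma~\ref{lem:product}. Hence
$\|L\hat x\|=\tau$ and $(\hat x,p)\in M(\tau,\lambda)$, i.e.\ $\hat x$ solves
$(P_{1,\tau})$. The other inclusion is part of Lemma~\ref{lem:sol}.

\medskip\noindent
2. \emph{Let $\tau',\lambda'\ge0$. A point of $S$ solves $(P_{1,\tau'})$ only for
$\tau'=\tau$, and $(P_{2,\lambda'})$ only for $\lambda'=\lambda$. The same holds for
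$T$ and $(D_{1,\tau'})$, $(D_{2,\lambda'})$.}

Let $\hat x\in S$, so that $\|L\hat x\|=\tau$ and $(\hat x,p)\in M(\tau,\lambda)$.
\begin{itemize}
  \item[a)] Let $\hat x$ solve $(P_{2,\lambda'})$ with $\lambda'>0$. By
    Lemmata~\ref{lem:exist} and~\ref{lem:sol} there is a $p'$ with
    $(\hat x,p')\in M(\tau,\lambda')$. Lemma~\ref{lem:product} gives
    $\tau\lambda'=\tau\lambda$, so $\lambda'=\lambda$.
  \item[b)] Let $\hat x$ solve $(P_{1,\tau'})$. Then $\tau'\ge\|L\hat x\|>0$. By
    Lemmata~\ref{lem:exist} and~\ref{lem:sol} there are $\mu\ge0$ and $p'$ with
    $(\hat x,p')\in M(\tau',\mu)$, and $\hat x$ solves $(P_{2,\mu})$.
    Lemma~\ref{lem:product} gives $\tau'\mu=\tau\lambda>0$. So $\mu=\lambda$ by a),
    and $\tau'=\tau$.
  \item[c)] If $\hat x$ solved $(P_{2,0})$, it would minimize $\Phi$ and hence solve
    $(P_{1,2\tau})$, contrary to b).
\end{itemize}

\noindent
3. \emph{$G$ is the graph of a bijection $g:(0,c)\to(0,d)$.}

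Let $(\tau,\lambda)\in G$. If $\tau\ge c$, some minimizer of $\Phi$ would be feasible
for $(P_{1,\tau})$. It would solve both $(P_{1,\tau})$ and $(P_{2,0})$, contrary to
Step~2. If $\lambda\ge d$, some minimizer of $F$ would likewise solve both
$(D_{2,\lambda})$ and $(D_{1,0})$. Thus $G\subseteq(0,c)\times(0,d)$.

By Lemma~\ref{lem:exist} each $\tau\in(0,c)$ is matched with some $\lambda\ge0$. For
$\lambda=0$, Lemma~\ref{lem:sol} would give an $x\in\SOL(P_{2,0})=\argmin\Phi$ with
$\|Lx\|\le\tau<c$, which is impossible. Likewise each $\lambda\in(0,d)$ is matched
with some $\tau\ge0$, and $\tau=0$ would give a $p\in\SOL(D_{1,0})=\argmin F$ with
$\|p\|_*\le\lambda<d$. So $G$ projects onto both intervals.

Finally, two elements of $G$ with a common coordinate have the same nonempty set $S$
by Step~1. They are therefore equal by Step~2.

\medskip
We have $c>0$, since $c$ is attained and $\argmin\Phi\cap\mathcal N(L)=\emptyset$.
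Step~3 then shows $d>0$. The existence of solutions with finite minima follows from
Lemma~\ref{lem:sol}, and part~i) is Step~1. Part~ii) is Step~2, applied to
$(\tau,g(\tau))$ if $\tau\in(0,c)$ and to $(g^{-1}(\lambda),\lambda)$ if
$\lambda\in(0,d)$.
\end{proof}

The same lemmata give the monotonicity of $g$ from \cite[Corollary~4.4.7]{Ciak}, a
formula for $g$, and the location of the solver sets beyond $c$ and $d$ from
\cite[Theorem~4.4.4]{Ciak}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main} the following holds.
\begin{enumerate}
  \item The bijection $g$ is strictly decreasing and continuous, and
    $g(\tau)=-\ip{\nabla\phi(\hat x_1)}{\hat x_1}/\tau$ for $\tau\in(0,c)$ and every
    $\hat x\in\SOL(P_{1,\tau})$.
  \item For $\tau\in[c,+\infty)$ we have $\SOL(P_{1,\tau})\subseteq\argmin\Phi$ and
    $\SOL(D_{1,\tau})=\{\zero\}$.
  \item For $\lambda\in[d,+\infty)$ we have $\SOL(D_{2,\lambda})\subseteq\argmin F$
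    and $\SOL(P_{2,\lambda})\subseteq\mathcal N(L)$.
\end{enumerate}
\end{corollary}

\begin{proof}
i) Let $(x,p)\in M(\tau,\lambda)$ and $(x',p')\in M(\tau',\lambda')$. Add the
inequalities \eqref{eq:ineq} for $(x,p',\tau,\lambda')$ and $(x',p,\tau',\lambda)$,
and subtract the two defining equations. This gives
$(\tau-\tau')(\lambda-\lambda')\le0$. So $g$ is a decreasing bijection between
intervals, hence strictly decreasing and continuous. The formula is
\eqref{eq:product}.

ii) By Lemma~\ref{lem:exist} and Step~3, $\tau$ is matched with $0$. So
Lemma~\ref{lem:sol} gives the inclusion and $\SOL(D_{1,\tau})\ne\emptyset$. By
Lemmata~\ref{lem:sol} and~\ref{lem:product} every $\hat p\in\SOL(D_{1,\tau})$
satisfies $\tau\|\hat p\|_*=0$.

iii) In the same way $\lambda$ is matched with $0$. This gives the first inclusion,
and $\|L\hat x\|\lambda=0$ for every $\hat x\in\SOL(P_{2,\lambda})$.
\end{proof}

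\end{document}
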